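# Imitating Haar-random states with the state efficient ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state efficient ansatz (SEA) prepares a bipartite state by choosing its Schmidt spectrum and then rotating the two halves separately. With random blocks it is known not to be an exact 2-design. We ask how many copies of its output are needed to notice this, and which Schmidt spectrum makes that number largest. Let $D$ be the total dimension. We first give an asymptotically exact formula for the $t$-design error of every Schmidt spectrum, valid for $1\ll t\le D^{1-\gamma}$ with any fixed $\gamma>0$. It shows that the random SEA imitates a Haar-random state up to $\Theta(D^{2/3})$ copies, and that removing one CNOT gate lowers this to $\Theta(D^{1/2})$. We then show that less randomness does better. If the spectrum is frozen at the zeros of a Jacobi polynomial, the output is an exact 3-design, and its additive error is $O(t^2/D^2)$ for every $t$. Up to a constant factor, no ensemble of states with a common Schmidt spectrum improves on this. The same spectrum also attains the optimal order of relative error and of excess frame potential.

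***Introduction.***— A state $t$-design is an ensemble that cannot be told from Haar-random states using $t$ copies [1]. Designs are a resource in quantum information. They are also an obstacle for variational algorithms, where they cause barren plateaus [2]. Liu, Liu, Huang, Zhang and Wang [3] introduced the SEA in order to reach every pure state without forming a design. They proved that it is not a 2-design, yet found its second frame potential to be close to the Haar value. This leaves open how far from Haar-random the SEA is, and how the answer depends on its first layer, which sets the Schmidt spectrum.

Several results bear on this question. Write $d$ for the dimension of each half, so that $D=d^2$. Following the gluing lemma of Ref. [4], Lee, Kwon and Cho [5] showed that local Haar unitaries turn a state of subsystem purity $P_2$ into a design with error $O(t^2P_2)$. Since $P_2\ge1/d$, this reaches at most $t\sim D^{1/4}$. Local Hamiltonian evolution is treated in Ref. [6]. For flat spectra, the bounds of Refs. [7, 8] reach $t\sim D^{1/2}$.

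The strongest result we know for a fixed spectrum is due to Fanizza, O'Donnell and Wadhwa [9]. They show that the flat spectrum of rank $d/2$ needs $\Omega(D^{2/3})$ copies to be told from that of a Haar state. Their stronger bounds, and those of Wang [10], compare two specially constructed mixtures of spectra. Ref. [9] points out the difficulty of treating prescribed spectra, for which Ref. [11] gives numerical evidence. Among exact results, two-qubit 2-designs of equally entangled states appear in Ref. [12], and Ref. [13] shows that an orbit of the orthogonal group can be a 3-design but not a 4-design.

In this work we determine the limiting error of every prescribed spectrum. We also find a spectrum that reaches $t\sim D$, the scale at which the state can be learned by tomography. The table shows the largest $t$ at which the additive error stays below a small constant.

| Schmidt coefficient layer | CNOT gates ($d=2^N$) | Design order |
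|---|---|---|
| Haar random | $M<N$ | $\Theta(2^M)$ |
| Haar random | $N$ | $\Theta(D^{2/3})$ |
| Frozen at the Jacobi spectrum | $N$ | $\Theta(D)$ |

The main tool is a bound on the frame potential by the remainders of Laguerre polynomials modulo the characteristic polynomial of the reduced state.

***Design error of a Schmidt spectrum.***— The SEA on $2N$ qubits is
$$S=(U_2\otimes U_3)\,V\,(U_1\otimes I).$$
The Schmidt coefficient layer $U_1$ acts on $L\le N$ qubits of subsystem $A$. The entangling layer $V$ consists of $M\le L$ CNOT gates from distinct qubits among these to distinct qubits of $B$. Throughout, $U_2$ and $U_3$ are independent and Haar random, or drawn from exact unitary $t$-designs. The output ensemble then depends only on the Schmidt spectrum $p=(p_1,\dots,p_d)$, the vector of squared Schmidt coefficients. Except in Proposition 2, $d\ge2$ may be any integer.

Let $|\psi_p\rangle=\sum_i\sqrt{p_i}\,|ii\rangle$ and
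$$\mathcal M_t=\mathbb E\Big[\big((U_2\otimes U_3)|\psi_p\rangle\langle\psi_p|(U_2\otimes U_3)^\dagger\big)^{\otimes t}\Big].$$
If $p$ is random, the expectation includes it. Let $\mathcal M_t^{\rm H}$ be the corresponding Haar moment. We use three errors:

- The *additive error* is $\delta_t=\frac12\|\mathcal M_t-\mathcal M_t^{\rm H}\|_1$. It is nondecreasing in $t$.
- The *relative error* $\epsilon_t$ is the least $\epsilon$ with $(1-\epsilon)\mathcal M_t^{\rm H}\le\mathcal M_t\le(1+\epsilon)\mathcal M_t^{\rm H}$.
- The *excess frame potential* is $\Delta_t=\mathcal F^{(t)}/\mathcal F^{(t)}_{\rm Haar}-1$, where $\mathcal F^{(t)}=\operatorname{Tr}\mathcal M_t^2$.

Write $P_m=\sum_ip_i^m$. For a Haar state, $P_m\approx\mathrm{Cat}_m\,d^{1-m}$, where $\mathrm{Cat}_m=\frac1{m+1}\binom{2m}m$. Define
$$\theta_m=t^{m/2}\big(P_m-\mathrm{Cat}_m\,d^{1-m}\big),\qquad\sigma_t(p)^2=\sum_{m\ge2}\frac{\theta_m^2}{m}\in[0,\infty].$$
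This one number determines the error.

**Proposition 1.** *Fix $\gamma\in(0,1)$. If $d,t\to\infty$ with $t\le D^{1-\gamma}$, then*
$$\sup_p\Big|\delta_t(p)-\operatorname{erf}\big(\sigma_t(p)/\sqrt8\big)\Big|\to0.$$

No assumption is made on the rank or the largest entry of $p$. For example, suppose that $p_{\max}=O(1/d)$, that $\theta_m=0$ for $m<k$, and that $d^{k-1}P_k-\mathrm{Cat}_k$ has a nonzero limit. Then the threshold is $t\asymp d^{2-2/k}$, the exponent known from Rényi entropy estimation [14]. The proof is in Sec. II of the Supplemental Material.

***Randomly initialized SEA.***— When $U_1$ is Haar random, the spectrum has a Dirichlet distribution.

**Proposition 2.** *Let $U_1$ be Haar random, fix $\tau>0$, and let $M\to\infty$ with $M\le L\le N$.*

*(i) If $M<N$ and $t=\lfloor\tau/(2^{-M}+2^{-L}-2^{1-N})\rfloor$, then $\delta_t\to\operatorname{erf}(\tau/4)$.*

*(ii) If $M=N$ and $t=\lfloor\tau\,2^{4N/3}\rfloor$, then $\delta_t\to\operatorname{erf}\big(\sqrt{\tau^3/24}\big)$.*

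Each CNOT gate therefore multiplies the design order by a bounded factor, except the last, which multiplies it by a factor of order $2^{N/3}$. The cause is a coincidence. With all $N$ gates the rescaled moments of the spectrum are $m!=1,2,6,\dots$, while those of a Haar state are $1,2,5,\dots$. The purities agree to leading order, so a distinguisher must use the third moment. The flat spectrum of Ref. [9] has moments $1,2,4,\dots$, so by Proposition 1 its error follows the same curve as in (ii). The proof is in Sec. III.

***The best Schmidt coefficient layer.***— We now freeze $U_1$. Write $(x)_j=x(x+1)\cdots(x+j-1)$. Define the *Jacobi spectrum* $p^*$ as the list of roots of
$$\Phi(z)=\sum_{j=0}^d(-1)^j\binom dj^2\frac{j!}{(D)_j}\,z^{d-j}.\tag{1}$$
This is the average characteristic polynomial of the reduced state of a Haar-random state. It is proportional to the Jacobi polynomial $P_d^{(0,-D-2d)}(1+2z)$. For two qubits, $p^*=\frac12\big(1\pm\sqrt{3/5}\big)$. The use of zeros of an orthogonal polynomial as a node for symmetric functions is in the spirit of the Gaussian cubature of Ref. [15].

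**Proposition 3.** *For every $d\ge2$, $p^*$ is a probability vector, and its ensemble is an exact state 3-design. There are absolute constants $c,C>0$ such that*
$$\begin{aligned}\delta_t(p^*)&\le C\,t^2/D^2&&\text{for all }t,\\ \Delta_t(p^*)&\le C\,t^4/D^4&&\text{for }t\le cD,\\ \epsilon_t(p^*)&\le C\,t^4/D^2&&\text{for }t\le c\sqrt D.\end{aligned}$$

The SEA produces this ensemble when $M=N$ and $U_1|0\rangle=\sum_i\sqrt{p_i^*}\,|i\rangle$. The additive error is smaller than the best case of the purity bound [5] by a factor of order $D^{3/2}$. In particular, the tightness of that bound stated in Ref. [5] does not extend to states whose purity is close to the Haar value.

None of the three rates can be improved.

**Proposition 4.** *There is an absolute constant $c>0$ such that for all $d\ge2$ and $t\ge4$, every ensemble of states with a common Schmidt spectrum satisfies*
$$\delta_t\ge c\min\{1,t^2/D^2\},\qquad\Delta_t\ge c\min\{1,t^4/D^4\},\qquad\epsilon_t\ge c\min\{1,t^4/D^2\}.$$

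The test splits the copies into two groups and estimates the purity in each. For a fixed spectrum the two estimates are independent. For a Haar state they are slightly correlated, because the purity itself fluctuates. The proofs are in Secs. IV and V.

***Concluding remarks.***— The random SEA with a full entangling layer is not an exact 2-design, but this cannot be detected from $o(2^{4N/3})$ copies of its output. Failure to be an exact design is therefore weak evidence that an ansatz behaves differently from a Haar-random state. With the Jacobi spectrum, two parties who share one fixed state and act only locally imitate a global Haar state up to the tomography scale.

Our results concern statistical distance, not the gate cost of the three blocks, and we have not optimized the constants. We have not determined the limiting error for $t=D^{1-o(1)}$. It would also be interesting to find the best fixed state for three or more parties.

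## References

[1] A. Ambainis and J. Emerson, Proc. CCC 2007, p. 129.
[2] J. R. McClean *et al.*, Nat. Commun. **9**, 4812 (2018).
[3] X. Liu, G. Liu, J. Huang, H.-K. Zhang, and X. Wang, arXiv:2205.13539.
[4] T. Schuster, J. Haferkamp, and H.-Y. Huang, Science **389**, 92 (2025).
[5] W. Lee, H. Kwon, and G. Y. Cho, arXiv:2601.16454.
[6] *Generating global randomness and hiding nonlocal magic with quantum dynamics on local subsystems*, arXiv:2612.37813.
[7] A. M. Childs, A. W. Harrow, and P. Wocjan, Proc. STACS 2007, p. 598.
[8] R. O'Donnell and J. Wright, arXiv:1501.05028.
[9] M. Fanizza, R. O'Donnell, and C. Wadhwa, arXiv:2607.29680.
[10] Q. Wang, arXiv:2608.02600.
[11] A. Pelecanos, X. Tan, E. Tang, and J. Wright, *Beating full state tomography for unentangled spectrum estimation* (2025).
[12] J. Czartowski, D. Goyeneche, M. Grassl, and K. Życzkowski, arXiv:1906.12291.
[13] L. Schatzki, arXiv:2410.17213.
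[14] J. Acharya, I. Issa, N. V. Shende, and A. B. Wagner, IEEE J. Sel. Areas Inf. Theory **1**, 454 (2020).
[15] H. Berens, H. J. Schmid, and Y. Xu, Arch. Math. **64**, 26 (1995).
[16] U. Haagerup and S. Thorbjørnsen, Expo. Math. **21**, 293 (2003).
[17] J. A. Mingo and A. Nica, Int. Math. Res. Not. **2004**, 1413.
[18] A. J. Scott and C. M. Caves, J. Phys. A **36**, 9553 (2003).
[19] W. Rudin, *Function Theory in the Unit Ball of* $\mathbb C^n$, Ch. 12.
[20] T. H. Baker and P. J. Forrester, Commun. Math. Phys. **188**, 175 (1997).
[21] A. N. Sergeev and A. P. Veselov, Mosc. Math. J. **14**, 161 (2014).
[22] S. Kerov, C. R. Acad. Sci. Paris Sér. I **316**, 303 (1993).
[23] P. Śniady, Probab. Theory Relat. Fields **136**, 263 (2006).
[24] P.-L. Méliot, arXiv:1009.4034.
[25] R. Ree, J. Combin. Theory A **10**, 174 (1971).
[26] S. Janson, Combin. Probab. Comput. **4**, 369 (1995).
[27] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Secs. I.2–I.4.
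[28] G. Szegő, *Orthogonal Polynomials*, Ch. IV.

---

# Supplemental Material

## I. Preliminaries

Set $q=t/D$, $D_t=\binom{D+t-1}t$ and $t^{\underline k}=t(t-1)\cdots(t-k+1)$. "Invariant" means invariant under local unitaries. The constants $c,C$ may change from line to line.

### A. Young diagrams and Haar spectra

By Schur–Weyl duality,
$$\operatorname{Sym}^t(\mathbb C^d\otimes\mathbb C^d)=\bigoplus_\lambda V_\lambda\otimes V_\lambda,$$
where $\lambda$ runs over partitions of $t$ with at most $d$ parts. The summands are inequivalent irreducible representations of $\mathcal U(d)\times\mathcal U(d)$. An invariant operator on this space is therefore a function of $\lambda$.

Let $\mathbb P_p$ and $\mathbb P_{\rm H}$ be the laws of $\lambda$ in the states $\mathcal M_t$ and $\mathcal M_t^{\rm H}=I/D_t$. One can measure $\lambda$ on the $A$ halves alone, and $\mathbb P_p$ is its law in $\operatorname{diag}(p)^{\otimes t}$. The operator $\Lambda=D_t\mathcal M_t$ is the likelihood ratio $\mathbb P_p/\mathbb P_{\rm H}$, so
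$$\delta_t=\tfrac12\mathbb E_{\rm H}|\Lambda-1|,\qquad\Delta_t=\mathbb E_{\rm H}\Lambda^2-1\ge4\delta_t^2,\qquad\epsilon_t=\|\Lambda-1\|_\infty.\tag{S1}$$

Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians, and put $W=GG^\dagger/d$. The spectrum $p$ of a Haar state is that of $W/\operatorname{Tr}W$, and it is independent of $\operatorname{Tr}W$. For fixed $m$, every moment of $\|W\|$ and of $\operatorname{Tr}W^m-d\,\mathrm{Cat}_m$ is bounded uniformly in $d$ [16, 17].

With $w=\operatorname{Tr}W/d$, we have $w\,d\,p_{\max}=\|W\|$ and
$$w^m(d^mP_m-d\,\mathrm{Cat}_m)=(\operatorname{Tr}W^m-d\,\mathrm{Cat}_m)+\mathrm{Cat}_m\,d(1-w^m).$$
Independence and $\mathbb Ew^j\ge1$ now give, for fixed $m$ and $j$,
$$\mathbb E_{\rm H}(d\,p_{\max})^j=O(1),\qquad\mathbb E_{\rm H}|d^mP_m-d\,\mathrm{Cat}_m|^j=O(1).\tag{S2}$$
We also use the exact values [18]
$$\mathbb E_{\rm H}P_2=\frac{2d}{D+1},\qquad\operatorname{Var}_{\rm H}P_2=\frac{2(D-1)^2}{(D+1)^2(D+2)(D+3)}.\tag{S3}$$

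### B. Harmonic expansion

Let $\mathcal H_k$ be the space of harmonic polynomials of bidegree $(k,k)$ on $\mathbb C^D$, with the inner product of the uniform probability measure on the sphere. These are inequivalent irreducible representations of $\mathcal U(D)$. On the sphere, the polynomials of bidegree $(t,t)$ form $\bigoplus_{k\le t}\mathcal H_k$ [19]. An invariant polynomial of bidegree $(k,k)$ in the entries of $G$ is a homogeneous symmetric polynomial of degree $k$ in the eigenvalues of $GG^\dagger$.

For fixed $p$, let $f$ run over a real orthonormal basis of the invariant part of $\mathcal H_k$, and set
$$F_k=\sum_ff(\psi_p)f,\qquad Z_k=\sum_ff(\psi_p)^2=\|F_k\|^2.$$
Give operators on $\operatorname{Sym}^t$ the inner product $\operatorname{Tr}(O^\dagger O')/D_t$. Define the injective map $(T_tO)(\psi)=\langle\psi^{\otimes t}|O|\psi^{\otimes t}\rangle$. The following is a form of the classical Funk–Hecke formula.

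**Lemma S1.** *For $k\le t$, $T_tT_t^*$ acts on $\mathcal H_k$ as the scalar $r_k(t)=t^{\underline k}/(D+t)_k$. Consequently,*
$$T_t\Lambda=\sum_{k=0}^tr_k(t)F_k,\qquad\mathbb E_{\rm H}\Lambda^2=\sum_{k=0}^tr_k(t)Z_k.$$

**Proof.** The operator $T_tT_t^*$ has kernel $D_t|\langle\psi|\phi\rangle|^{2t}$, so it is scalar on $\mathcal H_k$ by Schur's lemma. For $f(\phi)=\phi_1^k\bar\phi_2^k$, Wick's formula gives
$$\int|\langle\psi|\phi\rangle|^{2t}f(\phi)\,\mathrm d\phi=\frac{(t^{\underline k})^2(t-k)!}{(D)_{t+k}}f(\psi).$$
Multiplying by $D_t=(D)_t/t!$ gives $r_k(t)$. Now expand the kernel in eigenfunctions and average $\phi$ over the orbit of $\psi_p$. This gives the first identity. Evaluating it at $\psi_p$ gives the second. ∎

### C. Laguerre polynomials

Let $\ell_n(z)=(-1)^nL_n(d\cdot z)$, where $L_n$ is the Laguerre polynomial. The $\ell_n$ are orthonormal for the exponential law of mean $1/d$, and
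$$d\cdot z\,\ell_n=(n+1)\ell_{n+1}+(2n+1)\ell_n+n\ell_{n-1}.\tag{S4}$$
For a partition $\kappa$ with at most $d$ parts, put
$$\mathcal L_\kappa(y)=\frac{\det[\ell_{\kappa_i+d-i}(y_j)]}{\det[\ell_{d-i}(y_j)]}.$$
These are the multivariate Laguerre polynomials [20]. The eigenvalues of $W$ have density proportional to $\prod_{i<j}(y_i-y_j)^2\prod_ie^{-d\cdot y_i}$. By Andréief's identity, the $\mathcal L_\kappa$ are orthonormal for this law. Those with $|\kappa|\le k$ form a basis of the symmetric polynomials of degree at most $k$.

From now on $y_i=d\cdot p_i$, and
$$K_k=\sum_{|\kappa|=k}\mathcal L_\kappa(y)^2,\qquad\mathcal K(x)=\sum_{k\ge0}K_kx^k.$$

**Lemma S2.** *For $k\le t\le D$, we have $Z_k\le(D)_{2k}D^{-2k}K_k$ and $r_k(t)(D)_{2k}\le(tD)^k$. In particular,*
$$r_k(t)Z_k\le q^kK_k,\qquad\mathbb E_{\rm H}\Lambda^2\le\mathcal K(q).$$

**Proof.** A harmonic polynomial is orthogonal, on every sphere about the origin, to all polynomials of lower degree. Also $\mathbb E(\operatorname{Tr}GG^\dagger)^{2k}=(D)_{2k}$. Hence the functions $f(G)/\sqrt{(D)_{2k}}$ form an orthonormal family in the span of $\{\mathcal L_\kappa:|\kappa|=k\}$.

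The sum of squares of an orthonormal family at a point is at most that of an orthonormal basis. Evaluate at $G=d\operatorname{diag}(\sqrt p)$, where $f(G)=D^kf(\psi_p)$ and $W=\operatorname{diag}(y)$. This gives the first inequality. For the second,
$$r_k(t)(D)_{2k}=\prod_{j=0}^{k-1}(t-j)(D+j)\frac{D+k+j}{D+t+j}\le(tD)^k.\qquad∎$$

To estimate $\mathcal K$, let $\chi(z)=\prod_i(z-y_i)$. Define $A_{ab}$, for $a\ge0$ and $0\le b<d$, by
$$\ell_{d+a}\equiv\sum_{b=0}^{d-1}A_{ab}\,\ell_{d-1-b}\pmod\chi.\tag{S5}$$
Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,d-1$, with $J_{nn}=(2n+1)/d$ and $J_{n-1,n}=n/d$. Its row sums are at most 4, so $\|J\|\le4$. By (S4),
$$\ell_n(J)|0\rangle=|n\rangle\quad(n<d),\qquad\ell_d(z)=\frac{d^d}{d!}\det(z-J).$$
Let $J^{(b)}$ be the lower right $b\times b$ corner of $J$, and set
$$g(z)=\frac{\chi(z)}{\det(z-J)},\qquad u_a(z)=\frac{\ell_{d+a}(z)}{\ell_d(z)},\qquad v_b(w)=\frac{d^{b+1}}{d^{\underline{b+1}}}\det(w-J^{(b)}).$$
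Part (a) of the next lemma is a Giambelli identity of a known type [21].

**Lemma S3.** *(a) If $\kappa=(a_1,\dots,a_r\,|\,b_1,\dots,b_r)$ in Frobenius notation, then $\mathcal L_\kappa(y)=\pm\det[A_{a_ib_j}]$.*

*(b) If $R>R'\ge5$ and $R>y_{\max}$, then*
$$A_{ab}=\oint_{|w|=R'}v_b(w)\left[u_a(w)-\oint_{|z|=R}\frac{g(w)}{g(z)}\frac{u_a(z)}{z-w}\frac{\mathrm dz}{2\pi i}\right]\frac{\mathrm dw}{2\pi i}.$$

*(c) Let $R\ge25$ and $R>y_{\max}$. Let $B$ be the maximum of $|g(w)/g(z)|$ over $|w|=R/5$ and $|z|=R$. If $x\ge0$ and $s=x(R+3)^2<1$, then*
$$\mathcal K(x)\le\exp\frac{(1+2B)^2s}{(1-s)^2}.$$

**Proof.** (a) The set $\{\kappa_i+d-i\}$ is obtained from $\{0,\dots,d-1\}$ by deleting the numbers $d-1-b_j$ and inserting the numbers $d+a_i$. Substitute (S5) into the inserted rows of the numerator of $\mathcal L_\kappa$. This proves the claim for distinct $y_i$, and both sides are polynomials in $y$.

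(b) Let $\varrho$ be the right side of (S5). Then $A_{ab}=\langle d-1-b|\varrho(J)|0\rangle$. Cramer's rule for a tridiagonal matrix gives
$$\langle d-1-b|(w-J)^{-1}|0\rangle=\frac{(d-1-b)!}{d^{\,d-1-b}}\,\frac{\det(w-J^{(b)})}{\det(w-J)}=\frac{v_b(w)}{\ell_d(w)}.$$
Hence $A_{ab}=\oint_{|w|=R'}\varrho(w)\,v_b(w)\,\ell_d(w)^{-1}\frac{\mathrm dw}{2\pi i}$. Now insert Hermite's interpolation formula
$$\varrho(w)=\ell_{d+a}(w)-\chi(w)\oint_{|z|=R}\frac{\ell_{d+a}(z)}{\chi(z)(z-w)}\frac{\mathrm dz}{2\pi i}.$$

(c) We have $u_0=1$ and $u_{-1}(z)=\langle d-1|(z-J)^{-1}|d-1\rangle$. Thus $|u_{-1}|\le1$ for $|z|\ge5$. By (S4),
$$|u_{a+1}|\le(|z|+2)|u_a|+|u_{a-1}|,$$
so $|u_a(z)|\le(|z|+3)^a$ there. Since $d^{\underline k}\ge(d/e)^k$, we also have $|v_b(w)|\le e^{b+1}(|w|+4)^b$.

Apply (b) with $R'=R/5$. As $e(R'+4)\le R$, we obtain
$$|A_{ab}|\le(1+2B)(R+3)^{a+b+1}.$$
Put $\tilde A_{ab}=x^{(a+b+1)/2}A_{ab}$. Since $|\kappa|=\sum_i(a_i+b_i+1)$, part (a) shows that $\mathcal K(x)$ is the sum of the squares of all minors of $\tilde A$. By the Cauchy–Binet formula,
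$$\mathcal K(x)=\det(I+\tilde A^{\mathsf T}\tilde A)\le\exp\sum_{a,b}\tilde A_{ab}^2\le\exp\Big((1+2B)^2\sum_{k\ge1}ks^k\Big).\qquad∎$$

### D. Cycle statistics

For $m\ge2$, let $X_m$ be the sum of the cycles $(i_1\,i_2\cdots i_m)$ over ordered tuples of distinct indices in $\{1,\dots,t\}$, acting on the $A$ halves. It is central and Hermitian, so it is a real function of $\lambda$. Its mean is $\mathbb E_pX_m=t^{\underline m}P_m$.

Put $\hat X_m=X_m/\sqrt{mt^m}$ and $\Gamma=\max\{1,\sqrt t\,p_{\max}\}$. The next lemma is a version of the estimates behind Kerov's central limit theorem [22–24].

**Lemma S4.** *For fixed $r\ge2$ and $m_1,\dots,m_r$, the joint cumulants under $\mathbb P_p$ satisfy*
$$\operatorname{cum}(\hat X_{m_1},\dots,\hat X_{m_r})=O\big(\Gamma^{m_1+\dots+m_r}\,t^{1-r/2}\big),$$
$$\operatorname{Cov}(\hat X_m,\hat X_{m'})=\mathbf 1_{m=m'}\,t^{\underline m}/t^m+O\big(\Gamma^{m+m'}\sqrt t\,P_2\big),$$
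*uniformly in $d$, $t$ and $p$.*

**Proof.** Let $|\pi|$ be the least number of transpositions with product $\pi$. The trace $\varphi(\pi)=\operatorname{Tr}(\pi\operatorname{diag}(p)^{\otimes t})$ is a product with one factor $P_j$ for each $j$-cycle of $\pi$. Hence $0\le\varphi(\pi)\le p_{\max}^{|\pi|}$. By multilinearity,
$$\operatorname{cum}(X_{m_1},\dots,X_{m_r})=\sum_{c_1,\dots,c_r}\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\prod_{I\in\mathcal B}\varphi(c_I).$$
Here $c_i$ runs over the terms of $X_{m_i}$, $\mathcal B$ runs over set partitions of $\{1,\dots,r\}$, and $c_I$ is the ordered product of the $c_i$ with $i\in I$.

If the cycles split into two nonempty groups with disjoint supports, then $\varphi$ factorizes and the inner sum vanishes, as it does for independent variables. Otherwise the cycles act transitively on the union of their supports. Let $v$ be the size of this union. There are $O(t^v)$ such tuples.

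For permutations generating a transitive group on $v$ points, Ree's inequality [25] states that $\sum_i|c_i|+|c_1\cdots c_r|\ge2(v-1)$. This holds for any order of the factors. By subadditivity of $|\cdot|$,
$$\sum_im_i\ \ge\ n:=\sum_{I\in\mathcal B}|c_I|\ \ge\ 2v-2-\sum_i(m_i-1).$$
Each product is at most $(\Gamma/\sqrt t)^n$, and $t^{v-n/2}\le t^{1-r/2+\sum_im_i/2}$. This proves the first bound.

For $r=2$, the terms with $n=0$ have one block and $c_2=c_1^{-1}$. They contribute $\mathbf 1_{m=m'}\,m\,t^{\underline m}$. Every other term contains a factor $P_j\le P_2\,p_{\max}^{j-2}$ with $j\ge2$. Using this multiplies the previous estimate by at most $\sqrt t\,P_2$. ∎

## II. Proof of Proposition 1

Fix an integer $k>1/\gamma$. Let $\alpha_i=\sqrt t\,p_i=\sqrt q\,y_i$, and let $\beta_i$ be the eigenvalues of $\sqrt q\,J$. Since $q\le d^{-2\gamma}$,
$$\theta_m=\sum_i\alpha_i^m-d\,q^{m/2}\mathrm{Cat}_m,\qquad\sum_i|\beta_i|^k\le d(4\sqrt q)^k\to0.\tag{S6}$$
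We first treat sequences along which every $\theta_m$ converges. Step 3 below follows the second moment argument of small subgraph conditioning [26].

**Lemma S5.** *Let $d,t\to\infty$ with $t\le D^{1-\gamma}$. Let $p$ be possibly random, and suppose that each $\theta_m$, $m\ge2$, converges in probability to a finite constant $\vartheta_m$. Put $\varsigma^2=\sum_{m\ge2}\vartheta_m^2/m\in[0,\infty]$. Then $\delta_t\to\operatorname{erf}(\varsigma/\sqrt8)$. If $p$ is deterministic, then also $\sigma_t(p)\to\varsigma$.*

**Proof.** Until Step 4, $p$ is deterministic. By (S6), $\sum_i\alpha_i^m\to\vartheta_m$ for $m\ge k$. Thus $\alpha^*=\limsup\max_i\alpha_i$ satisfies $(\alpha^*)^m\le\vartheta_m$ for these $m$. So $\alpha^*$ is finite, and $\alpha^*<1$ if $\varsigma<\infty$.

For any fixed $\xi_0>\alpha^*$ and all large $d$, (S6) and $\mathrm{Cat}_m\le4^m$ also give
$$|\theta_m|+\sum_i\alpha_i^m+\sum_i|\beta_i|^m\le C\xi_0^m\qquad(m\ge k).\tag{S7}$$
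Hence $\sigma_t\to\varsigma$, by dominated convergence if $\varsigma<\infty$ and by Fatou's lemma otherwise.

*Step 1: lower bound.* Set
$$Y_m=\frac{X_m-t^{\underline m}\,\mathrm{Cat}_m\,d^{1-m}}{\sqrt{mt^m}}.$$
Then $\mathbb E_pY_m\to\vartheta_m/\sqrt m$. Moreover, $\Gamma$ is bounded and $\sqrt t\,P_2=\theta_2/\sqrt t+2\sqrt q\to0$. By Lemma S4, under $\mathbb P_p$ the $Y_m$ converge jointly to independent normal variables with these means and variance 1.

For a Haar spectrum, (S2) gives $\theta_m\to0$ in probability. Condition on the spectrum and pass to almost surely convergent subsequences. This shows that under $\mathbb P_{\rm H}$ the $Y_m$ converge to independent standard normals.

Let $S_n=\sum_{m=2}^n\vartheta_mY_m/\sqrt m$ and $\varsigma_n^2=\sum_{m=2}^n\vartheta_m^2/m$. Then
$$S_n\Rightarrow\mathcal N(0,\varsigma_n^2)\ \text{ under }\mathbb P_{\rm H},\qquad S_n\Rightarrow\mathcal N(\varsigma_n^2,\varsigma_n^2)\ \text{ under }\mathbb P_p.\tag{S8}$$
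The test $S_n>\varsigma_n^2/2$ gives $\liminf\delta_t\ge\operatorname{erf}(\varsigma_n/\sqrt8)$. Letting $n\to\infty$ proves the lower bound. It also settles the case $\varsigma=\infty$, so assume $\varsigma<\infty$ in Steps 2 and 3.

*Step 2: second moment.* We show that $\mathcal K(q)\to e^{\varsigma^2}$.

Counting closed walks gives $(J^m)_{nn}=\binom{2m}m(n/d)^m+O_m(1/d)$ for $m\le n<d-m$. Summing over $n$ gives $\operatorname{Tr}J^m=d\,\mathrm{Cat}_m+O_m(1)$. Hence $\sum_i\alpha_i^m-\sum_i\beta_i^m\to\vartheta_m$ for every $m\ge1$, where $\vartheta_1=0$.

By (S7), uniformly on every fixed circle of radius greater than $\alpha^*$,
$$\tilde g(\zeta):=g(\zeta/\sqrt q)=\prod_i\frac{1-\alpha_i/\zeta}{1-\beta_i/\zeta}\ \longrightarrow\ g_\infty(\zeta):=\exp\Big(-\sum_m\frac{\vartheta_m}{m\zeta^m}\Big).$$
In particular, $1/\tilde g$ stays bounded on such a circle.

The function $\tilde g$ itself stays bounded on every fixed circle about the origin, however small. To see this, use the Weierstrass factor $E(u)=(1-u)\exp\sum_{m<k}u^m/m$. It satisfies $|E(u)|\le e^{C_k|u|^k}$ on $\mathbb C$, and $\log E(u)=O(|u|^k)$ near 0. We have
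$$\tilde g(\zeta)=\exp\Big(-\sum_{m<k}\frac{\sum_i\alpha_i^m-\sum_i\beta_i^m}{m\zeta^m}\Big)\,\frac{\prod_iE(\alpha_i/\zeta)}{\prod_iE(\beta_i/\zeta)}.$$
The exponential and the numerator are bounded, and the denominator tends to 1 by (S6).

Choose $\xi\in(\alpha^*,1)$ and $x_0\in(1,\xi^{-2})$. Apply Lemma S3(c) with $R=\xi/\sqrt q$ and $x=x_0q$. Then $B$ is bounded and $s\to x_0\xi^2<1$, so $\mathcal K(x_0q)=O(1)$. Therefore
$$\sum_{j>n}q^jK_j\le Cx_0^{-n}\tag{S9}$$
for all $n$ and all large $d$.

It remains to find the limit of each term. Consider the specialization of symmetric functions that sends the $m$th power sum to $\vartheta_m$. Let $e_n$, $h_n$ and $s_\kappa$ be the resulting elementary, complete and Schur functions. Then $g_\infty=\sum_n(-1)^ne_n\zeta^{-n}$ and $1/g_\infty=\sum_nh_n\zeta^{-n}$.

For fixed $a$ and $b$, uniformly on fixed circles,
$$q^{a/2}u_a(\zeta/\sqrt q)\to\zeta^a,\qquad q^{b/2}v_b(\omega/\sqrt q)\to\omega^b.$$
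The first limit follows from (S4), and the second from $\|J^{(b)}\|\le4$. Lemma S3(b), with radii $2/\sqrt q$ and $3/\sqrt q$, gives
$$\begin{aligned}q^{(a+b+1)/2}A_{ab}&\to-\oint_{|\omega|=2}\omega^bg_\infty(\omega)\sum_{j=0}^ah_{a-j}\,\omega^j\,\frac{\mathrm d\omega}{2\pi i}\\&=(-1)^b\sum_{j=0}^a(-1)^jh_{a-j}\,e_{b+1+j}=(-1)^bs_{(a|b)}.\end{aligned}$$
The last equality is the standard formula for a hook Schur function [27].

By Lemma S3(a) and Giambelli's identity $s_\kappa=\det[s_{(a_i|b_j)}]$, we get $q^{|\kappa|}\mathcal L_\kappa(y)^2\to s_\kappa^2$. Together with (S9) and Cauchy's identity [27], this yields
$$\mathcal K(q)\to\sum_\kappa s_\kappa^2=\exp\sum_m\frac{\vartheta_m^2}m=e^{\varsigma^2}.$$
By Lemma S2, $\limsup\mathbb E_{\rm H}\Lambda^2\le e^{\varsigma^2}$.

*Step 3: upper bound.* Let $\Xi=\min\{e^{S_n-\varsigma_n^2/2},\,H\}$, which is a bounded continuous function of $S_n$. We have
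$$\mathbb E_{\rm H}(\Lambda-\Xi)^2=\mathbb E_{\rm H}\Lambda^2-2\,\mathbb E_p\Xi+\mathbb E_{\rm H}\Xi^2.$$
Let $d\to\infty$ and then $H\to\infty$. By (S8), both $\mathbb E_p\Xi$ and $\mathbb E_{\rm H}\Xi^2$ tend to $e^{\varsigma_n^2}$, and $\frac12\mathbb E_{\rm H}|\Xi-1|$ tends to $\operatorname{erf}(\varsigma_n/\sqrt8)$. The triangle and Cauchy–Schwarz inequalities give
$$\limsup\delta_t\le\operatorname{erf}(\varsigma_n/\sqrt8)+\tfrac12\big(e^{\varsigma^2}-e^{\varsigma_n^2}\big)^{1/2}.$$
Now let $n\to\infty$.

*Step 4: random spectra.* Every subsequence has a further subsequence along which all $\theta_m$ converge almost surely. The test in Step 1 does not depend on the realization of $p$, so the lower bound follows by bounded convergence. The upper bound follows from $\delta_t\le\mathbb E\,\delta_t(p)$ and the deterministic case. ∎

**Proof of Proposition 1.** It suffices to show that every admissible sequence $(d,t,p)$ has a subsequence along which $\delta_t-\operatorname{erf}(\sigma_t/\sqrt8)\to0$. Put
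$$\mu=\max_{2\le m\le k}|P_m-\mathrm{Cat}_m\,d^{1-m}|^{2/m},\qquad\text{so that}\qquad t\mu=\max_{2\le m\le k}|\theta_m|^{2/m}.$$

Suppose first that $t\mu$ is bounded. Then $\sum_i\alpha_i^k$ is bounded by (S6), and hence so is each $\theta_m$. Along a diagonal subsequence they all converge, and Lemma S5 applies.

Otherwise we may assume that $t\mu\to\infty$. Then $\sigma_t\to\infty$, and we must show that $\delta_t\to1$. After passing to a subsequence, there are two cases.

If $\mu\to0$, fix $H>1$ and let $t'=\lfloor H/\mu\rfloor$. Then $t'\to\infty$, $t'\mu\to H$, and eventually $t'\le t$. The bounded case applies to $t'$, so
$$\liminf\delta_t\ge\liminf\delta_{t'}\ge\operatorname{erf}\big(H/\sqrt{8k}\big).$$
Now let $H\to\infty$.

If $\mu$ is bounded away from zero, then so is $P_2$, because $P_2\ge P_m$. The purity of a Haar state tends to zero in probability. So $\lfloor t/2\rfloor$ swap tests on the $A$ halves distinguish the two ensembles with probability tending to 1. ∎

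## III. Proof of Proposition 2

**Proof.** Let $n=2^M$ and $a=2^{L-M}$. Write $U_1|0\rangle=\sum_{i=1}^n|i\rangle|\phi_i\rangle$, where $i$ labels the control qubits. After the entangling layer, the Schmidt spectrum is $p_i=\|\phi_i\|^2$.

Hence $p_i=x_i/\sum_jx_j$ in law, where the $x_i$ are independent Gamma variables of shape $a$ and mean 1. Their moments satisfy $\mathbb Ex_i^m=(a)_m/a^m\le m!$. By Chebyshev's inequality, uniformly in $a$,
$$P_m=n^{1-m}\big((a)_m/a^m+O_{\mathbb P}(n^{-1/2})\big).$$

(i) Let $\eta=2^{-M}+2^{-L}-2^{1-N}$. Since $M<N$, we have $1/(2n)\le\eta\le2/n$, so $t\asymp n$. Then $\theta_2=t\big(\eta+O_{\mathbb P}(n^{-3/2})\big)\to\tau$. For $m\ge3$, we have $\theta_m=O_{\mathbb P}(n^{1-m/2})\to0$. Thus $\varsigma^2=\tau^2/2$.

(ii) Here $n=d$ and $a=1$, so
$$\theta_m=(1+o(1))\,\tau^{m/2}d^{1-m/3}\big(m!-\mathrm{Cat}_m+O_{\mathbb P}(d^{-1/2})\big).$$
This gives $\theta_2=O_{\mathbb P}(d^{-1/6})$, $\theta_3\to\tau^{3/2}$, and $\theta_m\to0$ for $m\ge4$. Thus $\varsigma^2=\tau^3/3$.

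In both cases Lemma S5 applies with $\gamma=1/4$. ∎

## IV. Proof of Proposition 3

**Lemma S6.** *The roots of $\Phi$ form a probability vector $p^*$. For this spectrum, $\mathcal K(q_0)\le2$ with $q_0=10^{-6}$.*

**Proof.** Put $\nu=D+2d$. For $n\le d$, the monic multiple of $P_n^{(0,-\nu)}(1+2z)={}_2F_1(-n,n+1-\nu;1;-z)$ is
$$\Phi_n(z)=\sum_{j=0}^n(-1)^j\binom nj^2\frac{j!}{(\nu-2n)_j}\,z^{n-j}.$$
Thus $\Phi_d=\Phi$. The Jacobi recurrence [28] is a rational identity in the parameters. For $n<d$ it reads $\Phi_{n+1}=(z-a_n)\Phi_n-b_n^2\Phi_{n-1}$, where
$$a_n=\frac{(2n+1)\big(\nu-\frac{2n(n+1)}{2n+1}\big)}{(\nu-2n)(\nu-2n-2)},\qquad b_n=\frac{n(\nu-n)}{(\nu-2n)\sqrt{(\nu-2n-1)(\nu-2n+1)}}.$$
So the numbers $d\cdot p_i^*$ are the eigenvalues of the real symmetric tridiagonal matrix $J^*$ with $J^*_{nn}=d\,a_n$ and $J^*_{n-1,n}=d\,b_n$. In particular, the $p_i^*$ are real. They are positive because the coefficients of $\Phi$ alternate in sign. They sum to $d^2/D=1$.

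In the entries of $J^*$, every factor containing $\nu$ lies in $[D,D(1+2/d)]$. Each entry of $J^*$ is therefore the corresponding entry of $J$ times a number in $[(1+2/d)^{-2},\,1+2/d]$. Comparing row sums gives
$$\|J^*\|\le8,\qquad\|J^*-J\|\le16/d,\qquad\|J^*-J\|_1\le16.$$
Now $g(w)=\det\big(I+(w-J)^{-1}(J-J^*)\big)$, and $1/g$ has the same form with $J$ and $J^*$ exchanged. Since $|\det(I+X)|\le e^{\|X\|_1}$,
$$|g(w)|\le e^{16/(|w|-4)}\quad(|w|>4),\qquad|1/g(z)|\le e^{16/(|z|-8)}\quad(|z|>8).$$
Take $R=100$ and $x=q_0$ in Lemma S3(c). Then $B<3.25$ and $s/(1-s)^2<0.011$. Hence $\mathcal K(q_0)\le e^{0.62}<2$. ∎

**Proof of Proposition 3.** *Exactness.* Let $e_j$ now denote the elementary symmetric polynomials in $d$ variables. By the Cauchy–Binet formula, $\mathbb E\,e_j(GG^\dagger)=\binom dj^2j!$. Dividing by $\mathbb E(\operatorname{Tr}GG^\dagger)^j=(D)_j$ and comparing with (1) gives
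$$\mathbb E_{\rm H}\,e_j(p)=e_j(p^*).$$
On the simplex $e_1=1$, every symmetric polynomial of degree at most 3 is a linear combination of $1$, $e_2$ and $e_3$. Its value at $p^*$ therefore equals its Haar mean. Hence $Z_1=Z_2=Z_3=0$, and $\Delta_3=0$ by Lemma S1.

*Frame potential and additive error.* Since $K_0=1$, Lemma S6 gives $\sum_{k\ge1}q_0^kK_k\le1$. For $q\le q_0$, Lemmas S1 and S2 give
$$4\delta_t^2\le\Delta_t=\sum_{k=4}^tr_k(t)Z_k\le\sum_{k\ge4}q^kK_k\le(q/q_0)^4.$$
For $q>q_0$, we trivially have $\delta_t\le1\le(q/q_0)^2$.

*Relative error.* Let $k\le t\le d$, and put $O_k=T_k^*F_k/r_k(k)$. By Lemma S1,
$$T_kO_k=F_k,\qquad\operatorname{Tr}O_k^2=\frac{D_kZ_k}{r_k(k)}=\frac{(D)_{2k}Z_k}{k!^2}.$$
The operator $O_k$ is invariant, so it is scalar on each block $V_\lambda\otimes V_\lambda$. Counting semistandard tableaux with distinct entries gives $\dim V_\lambda\ge\binom dk$. Therefore
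$$\|O_k\|_\infty\le\frac{\sqrt{(D)_{2k}Z_k}}{d^{\underline k}}.$$
Let $\hat O_k$ be the compression of $O_k\otimes I$ to $\operatorname{Sym}^t$. Then $T_t\hat O_k=F_k$. Since $T_t$ is injective, Lemma S1 gives $\Lambda-I=\sum_{k=4}^tr_k(t)\hat O_k$.

By Lemma S2 and $K_k\le q_0^{-k}$,
$$\epsilon_t\le\sum_{k=4}^t\frac{r_k(t)(D)_{2k}}{D^k\,d^{\underline k}}\sqrt{K_k}\le\sum_{k=4}^t\Big(\frac{10^3e\,t}{d}\Big)^k.$$
For $t\le d/(2000e)$, this is at most $2(10^3e)^4\,t^4/D^2$. ∎

## V. Proof of Proposition 4

**Lemma S7.** *Consider $n$ copies, where $2\le n\le D$, and let $X=X_2-\mathbb E_{\rm H}X_2$. Then $\mathbb E_{\rm H}X^2\ge cn^2$ and $\mathbb E_{\rm H}X^4\le Cn^4$. Moreover, every real function $h(\lambda)$ satisfies*
$$\operatorname{Var}_{p\sim\rm H}(\mathbb E_ph)\ge r_2(n)\,\frac{(\mathbb E_{\rm H}[hX])^2}{\mathbb E_{\rm H}X^2}.$$

**Proof.** The space $\mathcal H_1$ has no nonzero invariants, so $f=P_2-\mathbb E_{\rm H}P_2$ lies in $\mathcal H_2$. We have $T_nX=n(n-1)f$. By Lemma S1 and the injectivity of $T_n$,
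$$X=\frac{n(n-1)}{r_2(n)}\,T_n^*f,\qquad\mathbb E_{\rm H}X^2=\frac{n^2(n-1)^2}{r_2(n)}\,\|f\|^2.$$
The Cauchy–Schwarz inequality gives
$$\operatorname{Var}(T_nh)\ge\frac{\langle T_nh,f\rangle^2}{\|f\|^2}=\frac{\langle h,T_n^*f\rangle^2}{\|f\|^2},$$
which is the stated variance bound. Next, (S3) gives
$$\mathbb E_{\rm H}X^2=n(n-1)(D+n)(D+n+1)\operatorname{Var}_{\rm H}P_2\ge\tfrac9{25}n^2.$$

For the fourth moment, condition on the spectrum. By Lemma S4, the fourth central moment of $X_2$ is at most $Cn^4\Gamma^8$. Here $\Gamma\le d\,p_{\max}$, because $n\le D$. The conditional mean of $X$ is $n(n-1)f$. By (S2),
$$\mathbb E_{\rm H}X^4\le Cn^4+Cn^8/D^4\le Cn^4.\qquad∎$$

**Proof of Proposition 4.** Averaging over local unitaries fixes $\mathcal M_t^{\rm H}$ and increases none of the three errors. We may therefore assume that the ensemble is the uniform orbit of some $\psi_p$.

Let $n=\min\{\lfloor t/2\rfloor,D\}\ge2$. Then $r_2(n)\ge n^2/(10D^2)$. Measure $\lambda$ on each of two disjoint groups of $n$ copies. For the orbit, the two outcomes are independent with law $\mathbb P_p$. For a Haar state, they are independent conditionally on its spectrum $p'$.

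*Additive error.* Take $h=\operatorname{sign}X$. The covariance of the two values of $h$ is zero for the orbit. For a Haar state it is $\operatorname{Var}_{p'\sim\rm H}(\mathbb E_{p'}h)$. Since $|h|\le1$, these two covariances differ by at most $6\delta_t$. By Lemma S7 and Hölder's inequality,
$$6\delta_t\ge r_2(n)\frac{(\mathbb E_{\rm H}|X|)^2}{\mathbb E_{\rm H}X^2}\ge r_2(n)\frac{(\mathbb E_{\rm H}X^2)^2}{\mathbb E_{\rm H}X^4}\ge c\,\frac{n^2}{D^2}.$$
The bound on $\Delta_t$ follows from (S1).

*Relative error.* We may assume that $\epsilon_t\le1/2$. Let $h$ be the indicator of the one-row diagram, and put $a(p')=\mathbb E_{p'}h$. Apply the definition of $\epsilon_t$ first to one group and then to both:
$$a(p)\le(1+\epsilon_t)\,\mathbb E_{\rm H}a,\qquad a(p)^2\ge(1-\epsilon_t)\,\mathbb E_{\rm H}a^2.$$
Hence
$$\frac{\operatorname{Var}_{\rm H}a}{(\mathbb E_{\rm H}a)^2}\le\frac{(1+\epsilon_t)^2}{1-\epsilon_t}-1\le7\epsilon_t.$$
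On the one-row diagram, $X=n(n-1)(1-\mathbb E_{\rm H}P_2)\ge n(n-1)/5$. Lemma S7, which also implies $\mathbb E_{\rm H}X^2\le Cn^2$, now gives
$$7\epsilon_t\ge r_2(n)\,\frac{n^2(n-1)^2}{25\,\mathbb E_{\rm H}X^2}\ge c\,\frac{n^4}{D^2}.$$
Since $n\ge\min\{t/3,D\}$, all three bounds follow. ∎
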